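# Lower bounds for stationary iteration methods for the vertical nonlinear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Mu bounded the iteration count of their fixed-point iteration (FPI) method for the vertical nonlinear complementarity problem under a norm condition. We show that their dimension-free estimate cannot be extended to problems with any prescribed margin of unique solvability. The obstruction applies to every consistent stationary method that is smooth near the solution and accesses the nonlinear term by one evaluation per component and step. Its memory and matrix coefficients are arbitrary. For $0<\theta<1$ and even $n$, we give explicit $n$-dimensional problems with solvability margin $1/\theta$. On them, every such method has worst-case local convergence factor at least $1-e^{-c_\theta\sqrt n}$ for large $n$. If $K=(1+\theta)/(1-\theta)\ge(10n)^8$, the best factor is $1-K^{-\Theta(n)}$, and the FPI method attains this order. For fixed $\theta$, polynomially many evaluations per step suffice to halve the error on these problems near the solution.

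## 1 Introduction

Let $A,B\in\mathbb R^{n\times n}$, and let $\phi,\psi$ be scalar functions with Lipschitz constants $L_1,L_2$, applied to vectors componentwise. The vertical nonlinear complementarity problem (VNCP) asks for $x\in\mathbb R^n$ with
$$u(x):=Ax+\phi(x)\ge0,\qquad v(x):=Bx+\psi(x)\ge0,\qquad u(x)^Tv(x)=0.\tag{1}$$

Modulus-based splitting methods are a standard tool for complementarity problems; see [7] for a review of the linear case. Given a positive diagonal matrix $\Omega$, a splitting $A+\Omega B=M-N$ with $M$ nonsingular, and $\tau>0$, Wang and Mu [11] proposed the FPI method
$$\begin{cases}x^{k+1}=M^{-1}[Nx^k+y^k-\phi(x^k)-\Omega\psi(x^k)],\\ y^{k+1}=(1-\tau)y^k+\tau\,|u(x^{k+1})-\Omega v(x^{k+1})|.\end{cases}\tag{2}$$
Their convergence theorems assume
$$\mu:=\|M^{-1}\|\big(\|N\|+\|A-\Omega B\|+2L_1+2L_2\|\Omega\|\big)<1.\tag{3}$$
For $\tau=1$ they obtain the convergence factor $\mu$, and hence an iteration estimate whose rate does not involve $n$. The parameters need only be chosen from $A,B,L_1,L_2$.

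Condition (3) is much stronger than unique solvability. It implies that the generalized Jacobians stay nonsingular when their deviations from $\frac12(A+\Omega B)$ are magnified by any factor below $1/\mu$. We call this property $\mu$-regularity (Section 2). It is natural to ask whether regularity alone gives a comparable estimate, perhaps with a better splitting, an optimal $\tau$, or more auxiliary variables.

The closest earlier lower bounds come from optimization. Arjevani, Shalev-Shwartz and Shamir [1] studied stationary linear methods with finite memory, and Lessard and Seiler [8] treated linear methods of arbitrary order. Ugrinovskii, Petersen and Shames [10] used gain margin theory [6] to show that fixed-parameter methods cannot beat the factor $(\sqrt K-1)/(\sqrt K+1)$ on quadratics of condition number $K$. Wu, Chen, Jovanović and Georgiou [12] showed that periodic parameters do not help there. The gain margin argument varies a single slope, so its bound does not grow with the dimension. We start from that argument and vary $n$ slopes together.

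Put $K=(1+\theta)/(1-\theta)$ for $0<\theta<1$. Our results are as follows.

1. For even $n$ we construct $\theta$-regular test problems that differ only in $\phi$. For every fixed $\theta$, however small, and all large $n$, every stationary method has worst-case local factor at least $1-e^{-c_\theta\sqrt n}$ on them (Theorem 3.5).
2. If $K\ge(10n)^8$, the bound improves to $1-3K^{-n/288}$ (Theorem 3.3). This is sharp up to the constant in the exponent. Indeed, for any $\theta$-regular data, an FPI method has local factor at most $1-(4K)^{-2n}$ at smooth, strictly complementary solutions (Theorem 4.1).
3. For fixed $\theta$, a linear scheme with $O(n^5)$ scalar evaluations per step halves the error near the solution of every test problem (Theorem 4.2). Thus, in contrast with the setting of [12], periodic schemes can be superpolynomially faster than all stationary ones.

Here a stationary method sees $\phi$ through one evaluation per component and step, and satisfies the smoothness and consistency conditions (S1)–(S3) below. The class contains (2) for all $M,\Omega,\tau$. It does not contain Newton's method or two-step methods that evaluate $\phi$ twice per step.

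Section 2 describes the problems and the methods. Section 3 proves the lower bounds, Section 4 proves the upper bounds, and Section 5 concludes.

## 2 Stationary iteration methods for the VNCP

We write $I_n$ for the identity matrix, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $\rho(\cdot)$ for the spectral radius. Throughout,
$$0<\theta<1,\qquad K=\frac{1+\theta}{1-\theta},\qquad \kappa=\operatorname{artanh}\theta=\tfrac12\log K .$$

Problem (1) is equivalent to $f(x):=\min\{u(x),\Omega v(x)\}=0$. Let $\mathcal J$ be the compact set of matrices
$$J=W(A+D_1)+(I_n-W)\Omega(B+D_2),$$
where $W,D_1,D_2$ are real diagonal, $0\le W\le I_n$, $\|D_1\|\le L_1$ and $\|D_2\|\le L_2$. For all $x,x'$ there is $J\in\mathcal J$ with $f(x)-f(x')=J(x-x')$.

Put $C=\frac12(A+\Omega B)$. We call the data $(A,B,L_1,L_2,\Omega)$ **$\theta$-regular** if $C+\Delta(J-C)$ is nonsingular for all $J\in\mathcal J$ and all real diagonal $\Delta$ with $\|\Delta\|<1/\theta$. This notion is modelled on Rump's sign-real spectral radius [9].

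**Lemma 2.1.** *(1) If the data are $\theta$-regular, the VNCP has exactly one solution. (2) If $\mu\le\theta$ in (3), the data are $\theta$-regular.*

**Proof.** (1) All matrices in $\mathcal J$ are nonsingular, so $\|f(x)-f(x')\|\ge c\|x-x'\|$ for some $c>0$. Thus $f$ is injective with closed range. The range is open by invariance of domain, so $f$ is onto.

(2) We have
$$2(J-C)=(2W-I_n)(A-\Omega B)+2WD_1+2(I_n-W)\Omega D_2 .$$
Hence $2(C+\Delta(J-C))$ differs from $M$ by at most $\max\{1,\|\Delta\|\}\,\mu/\|M^{-1}\|<1/\|M^{-1}\|$. ∎

From now on, except in Theorem 4.1, $n$ is even and
$$A=B=\big(\operatorname{sign}(j-i)\big)_{i,j=1}^n,\qquad L_1=L_2=\theta .$$
This skew-symmetric matrix is a known example in the theory of the sign-real spectral radius [9].

**Lemma 2.2.** *For $a\in\mathbb R^n$,*
$$\det(A+\operatorname{diag}a)=\tfrac12\prod_i(1+a_i)+\tfrac12\prod_i(1-a_i).\tag{4}$$
*In particular, these data are $\theta$-regular with $\Omega=I_n$.*

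**Proof.** Let $Px=(x_2,\dots,x_n,-x_1)^T$. Direct computation gives $(I_n-P)A=I_n+P$, so
$$(I_n-P)(A+\operatorname{diag}a)=(I_n+\operatorname{diag}a)+P(I_n-\operatorname{diag}a).\tag{5}$$
The right side is cyclic bidiagonal, with determinant $\prod(1+a_i)+\prod(1-a_i)$. Also $\det(I_n-P)=2$. This proves (4), and (4) is positive when all $|a_i|<1$. ∎

**The test problems.** Let $x_i^*=(-1)^i(i+1/\theta)$ and $w^*=-Ax^*$. Then $w^*_{i+1}-w^*_i=x^*_i+x^*_{i+1}=(-1)^{i+1}$. So $w_i^*$ depends only on the parity of $i$, and its two values differ by $1$. For $s\in[-1,1]^n$ put
$$\phi_s(x_i^*+y)=w_i^*+\theta s_i\operatorname{sign}(y)\min\{|y|,1-|y|\},\qquad |y|\le1,\quad 1\le i\le n .$$
This defines $\phi_s$ on two intervals separated by a gap of length $1+2/\theta$. Extend it linearly across the gap and by constants outside. The scalar function $\phi_s$ is $\theta$-Lipschitz, and it is affine with slope $\theta s_i$ near $x_i^*$.

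Take $\psi\equiv1+\max_iw_i^*$. Then $u(x^*)=0$ and $v(x^*)>0$, so $x^*$ is the unique solution for every $s$.

**The methods.** A *stationary method* has a state $z^k\in\mathbb R^\nu$, with $\nu$ arbitrary, and the form
$$x^k=X(z^k,w^k),\qquad w^k=\phi(x^k),\qquad z^{k+1}=Z(z^k,w^k).\tag{6}$$
The component $X_i$ may depend on $z$ and on $w_1,\dots,w_i$ only. The maps $X,Z$ may depend on $A,B,\psi,L_1,L_2$, but not on $k$ or $s$. We assume:

- **(S1)** There is $z^*$ with $X(z^*,w^*)=x^*$ and $Z(z^*,w^*)=z^*$, and $X,Z$ are $C^1$ near $(z^*,w^*)$.
- **(S2)** Near $(z^*,w^*)$, the equation $Z(z,w)=z$ implies $AX(z,w)+w=0$.
- **(S3)** $\theta\,|\partial X_i/\partial w_i|<1$ at $(z^*,w^*)$ for all $i$.

Condition (S2) says that rest points still give solutions when the values of $\phi$ are slightly perturbed. Condition (S3) is void for explicit methods. For implicit methods it makes the scalar equations in (6) locally solvable. The class includes the following cases.

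- The FPI method has $z^k=(x^k,y^{k-1})$, and $Z$ computes first $y^k$ and then $x^{k+1}$. Since $u-\Omega v<0$ at the solution, $Z$ is affine nearby. At a rest point $u+\Omega v=y=\Omega v-u$, so $u=0$. Thus (S1)–(S3) hold for all $M,\Omega,\tau$.
- The case $\tau=1$ is the modulus-based method of Fu et al., recalled in [11, Section 1].
- Matrix-valued relaxation, momentum terms of any length and nonlinear Gauss–Seidel sweeps also lead to the form (6).

Let $X_z,X_w,Z_z,Z_w$ be the partial derivatives at $(z^*,w^*)$, and let $S=\operatorname{diag}s$. For $\phi=\phi_s$, the map $z^k\mapsto z^{k+1}$ has Jacobian
$$T_s=Z_z+\theta Z_wS(I_n-\theta X_wS)^{-1}X_z$$
at $z^*$. The **worst-case local factor** of the method is
$$\rho_*=\max_{s\in[-1,1]^n}\rho(T_s).$$

Suppose an estimate $\|z^k-z^*\|\le c\,\xi^k\|z^0-z^*\|$ holds near $z^*$ for every test problem. Differentiating the $k$th iterate shows that $\xi\ge\rho_*$. Likewise, if $k$ steps halve the error near $z^*$ in some norm on every test problem, then $\rho_*^k\le\frac12$, and so $k\ge 1/(2(1-\rho_*))$.

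## 3 Convergence analysis

We first show that a fast method yields a short path of positive polynomials from the determinant (4) to a product of linear factors. We then prove in two ways that every such path is long.

A polynomial is *multi-affine* if it is affine in each variable. We write $s^{i\pm}$ for $s$ with its $i$th entry replaced by $\pm1$.

**Lemma 3.1.** *Suppose that a stationary method has $\rho_*\le\xi$ with $0<\xi<1$, and put $\ell=\log\frac{1+\xi}{1-\xi}$. Then there are multi-affine polynomials $p_t$, $0\le t\le\ell$, analytic in $t$ and positive on $[-1,1]^n$, with the following properties.*

1. *$p_0$ is a constant multiple of $\prod(1+\theta s_i)+\prod(1-\theta s_i)$.*
2. *$p_\ell$ is a product of affine functions of the individual variables.*
3. *The functions $a_i(t,s)=\frac12\log\big(p_t(s^{i+})/p_t(s^{i-})\big)$ satisfy $|\partial_ta_i|\le1$.*

**Proof.** The function $\zeta(t)=\xi^{-1}\tanh((\ell-t)/2)$ maps the strip $|\operatorname{Im}t|<\pi/2$ onto the disc $|\zeta|<1/\xi$. It has $\zeta(0)=1$ and $\zeta(\ell)=0$. Define
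$$p_t(s)=\det\begin{bmatrix}I_\nu-\zeta Z_z&-\zeta\theta Z_wS\\-X_z&I_n-\theta X_wS\end{bmatrix}=\det(I_n-\theta X_wS)\,\det(I_\nu-\zeta T_s).$$
Each $s_i$ occurs in only one column, so $p_t$ is multi-affine. The matrix $X_w$ is lower triangular, which gives property 2. By (S3) and $\rho_*\le\xi$, we have $p_t(s)\ne0$ for $t$ in the strip and $s\in[-1,1]^n$. Since $p_\ell(0)=1$, these values are positive for real $t$.

As $\rho(Z_z)=\rho(T_0)<1$, the equation $Z(z,w)=z$ determines $z$ locally as a $C^1$ function of $w$. Differentiating (S2) gives
$$X_w+X_z(I_\nu-Z_z)^{-1}Z_w=-A^{-1}.$$
Taking the other Schur complement yields $p_0(s)=\det(I_\nu-Z_z)\det(I_n+\theta A^{-1}S)$. Property 1 now follows from (4).

The last step is the gain margin argument of [6, 10]. Since $p_t$ is affine and zero-free in $s_i\in[-1,1]$, the ratio $p_t(s^{i+})/p_t(s^{i-})$ omits $(-\infty,0]$. Hence $t\mapsto a_i(t,s)$ maps the strip holomorphically into itself and is real on the real axis. The hyperbolic density of the strip is constant along that axis. The Schwarz–Pick lemma therefore gives property 3. ∎

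The theorems below are trivial if $\rho_*\ge1$. Otherwise, fix $\xi\in(\rho_*,1)$ and a path as in Lemma 3.1. Since
$$1-\xi\le2e^{-\ell},\tag{7}$$
it suffices to bound $\ell$ from below and let $\xi\downarrow\rho_*$.

For $\sigma\in\{\pm1\}^n$ put $F_t(\sigma)=\log p_t(\sigma)$, and let a dot denote $\partial_t$. By multi-affinity,
$$\Pr\nolimits_{t,s}(\sigma)=\frac{p_t(\sigma)}{p_t(s)}\prod_i\frac{1+s_i\sigma_i}{2}$$
is a probability distribution. If $|s_i|<1$, then $\mathbb E_{t,s}\sigma_i=\tanh(a_i+\operatorname{artanh}s_i)$, and property 3 gives
$$|\partial_t\mathbb E_{t,s}\sigma_i|\le1,\tag{8}$$
$$\big|\mathbb E_{t,s}[\dot F_t\mid\sigma_i=1]-\mathbb E_{t,s}[\dot F_t\mid\sigma_i=-1]\big|=2|\partial_ta_i|\le2.\tag{9}$$
Property 3 also shows that $\dot F_t$ changes by at most $2$ when one coordinate of $\sigma$ is flipped.

We treat large $K$ first. Identify $\sigma$ with the set $\{i:\sigma_i=1\}$, and put $\chi=2\log(10n)$. The next lemma shows that $F_t$ moves at almost the same speed at two distant vertices if it is sufficiently convex between them.

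**Lemma 3.2.** *Let $U\subsetneq V$ and $d=|V\setminus U|$. Suppose that for all $U\subseteq Y\subseteq V$, with $j=|Y\setminus U|$,*
$$F_t(Y)\le\frac{d-j}{d}F_t(U)+\frac jdF_t(V)-\chi\,\frac{j(d-j)}d .\tag{10}$$
*Then $|\dot F_t(V)-\dot F_t(U)|\le3$.*

**Proof.** Take $s_i=1$ on $U$ and $s_i=-1$ outside $V$. On $V\setminus U$, take the common value in $(-1,1)$ for which $U$ and $V$ have the same probability $\omega$. By (10),
$$\Pr(Y)\le\omega\,(10n)^{-\min\{j,d-j\}}.$$
Fix $i\in V\setminus U$. Both conditioning events in (9) have probability at least $\omega$. Moreover, $|\dot F_t(Y)-\dot F_t(V)|\le2(d-j)$ and $|\dot F_t(Y)-\dot F_t(U)|\le2j$. Replacing the two conditional means in (9) by $\dot F_t(V)$ and $\dot F_t(U)$ therefore causes a total error of at most
$$\sum_{j=1}^{d-1}\left[2(d-j)\binom{d-1}{j-1}+2j\binom{d-1}{j}\right](10n)^{-\min\{j,d-j\}}.$$
With $m=\min\{j,d-j\}$, the bracket equals $4\frac{j(d-j)}d\binom dj\le4n^m/(m-1)!$. The error is thus at most $8\sum_{m\ge1}10^{-m}/(m-1)!=0.8e^{0.1}<1$. ∎

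**Theorem 3.3.** *Let $n$ be even and $K\ge(10n)^8$. On the test problems, every method (6) satisfying (S1)–(S3) has*
$$\rho_*\ge1-3K^{-n/288}.$$

**Proof.** The hypothesis says that $\kappa\ge2\chi$. Put
$$a=2\kappa/n,\qquad \eta=\kappa/4,\qquad G_t(Y)=F_t(Y)-a(|Y|-n/2)^2 .$$
We select vertices by a penalized minimization, in the manner of Ekeland's principle [3]:
$$\Phi(t)=\min_{U\subseteq V}\ \max_{U\subseteq Y\subseteq V}\Big[2G_t(Y)-G_t(U)-G_t(V)+\eta\,(n-|V\setminus U|)\Big].$$

*Step 1: the growth of $\Phi$.* Suppose $\Phi(t)\le\kappa n/16$. Let $(U,V)$ be a minimizing pair and $D=|V\setminus U|$. The inner maximum is at least $\eta(n-D)$, so $D\ge3n/4$.

Shrinking the interval $[U,V]$ cannot increase the maximum of $G_t$ over it. Comparing $(U,V)$ with $(Y,V)$ and with $(U,Y)$ therefore gives
$$G_t(Y)\le G_t(U)+\eta|Y\setminus U|,\qquad G_t(Y)\le G_t(V)+\eta|V\setminus Y|\tag{11}$$
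for $U\subseteq Y\subseteq V$.

Average these inequalities with weights $(D-j)/D$ and $j/D$, where $j=|Y\setminus U|$. This shows that $G_t$ exceeds its chord between $U$ and $V$ by at most $2\eta j(D-j)/D$. The quadratic $F_t-G_t$ lies below its chord by exactly $aj(D-j)$. Since $aD-2\eta\ge\kappa\ge\chi$, the pair $(U,V)$ satisfies (10).

Now let $Y^*$ be any maximizer of $G_t$ on $[U,V]$. Suppose $d=|Y^*\setminus U|\ge D/2$; the case $|V\setminus Y^*|\ge D/2$ is symmetric. For $U\subseteq Y\subseteq Y^*$, average the first inequality in (11) with $G_t(Y)\le G_t(Y^*)$. Then $G_t$ exceeds its chord between $U$ and $Y^*$ by at most $\eta j(d-j)/d$. Since $ad-\eta\ge\kappa/2\ge\chi$, the pair $(U,Y^*)$ also satisfies (10).

Lemma 3.2, applied to both pairs, gives
$$2\dot F_t(Y^*)-\dot F_t(U)-\dot F_t(V)\le2\cdot3+3=9.$$
This holds for every maximizer $Y^*$, and $\dot G_t=\dot F_t$. Hence the Lipschitz function $\Phi$ has upper right derivative at most $9$ whenever $\Phi(t)\le\kappa n/16$.

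*Step 2: the initial value.* Up to an additive constant, $F_0(Y)=\log\cosh(2\kappa y)$ with $y=|Y|-n/2$. This lies between $2\kappa|y|-\log2$ and $2\kappa|y|$. The function $2\kappa|y|-ay^2$ is largest at $|y|=n/2$. The pair $(\emptyset,\{1,\dots,n\})$ therefore gives $\Phi(0)\le2\log2$.

*Step 3: the final value.* Suppose $\Phi(\ell)\le\kappa n/16$. A minimizing pair then has $D\ge3n/4$, and in particular $D\ge2$. Split $V\setminus U$ into two parts whose sizes differ by at most one, and let $Y,Y'$ be their unions with $U$. By property 2, $F_\ell(Y)+F_\ell(Y')=F_\ell(U)+F_\ell(V)$. Hence
$$\Phi(\ell)\ge2a\lfloor D^2/4\rfloor\ge\tfrac49aD^2\ge\kappa n/2,$$
a contradiction. Thus $\Phi(\ell)>\kappa n/16$.

The three steps give $9\ell\ge\kappa n/16-2\log2$. By (7), $1-\xi\le2^{11/9}K^{-n/288}\le3K^{-n/288}$. ∎

For small $\theta$ the distributions in Lemma 3.2 do not concentrate on two vertices, so a different argument is needed. We show that the mean of $\bar\sigma=\frac1n\sum_i\sigma_i$ jumps across a fixed hypersurface at $t=0$, and that this jump persists for a time of order $\sqrt n$.

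Write $s_i=\tanh h_i$ with $h\in\mathbb R^n$, so that $\Pr_{t,h}(\sigma)\propto p_t(\sigma)e^{h\cdot\sigma}$. Define
$$m_t(h)=\mathbb E_{t,h}\bar\sigma,\qquad g(\lambda)=\operatorname{artanh}(\theta\tanh\lambda),\qquad\Gamma(h)=\sum_ig(h_i).$$
The function $g$ is odd, strictly increasing and $1$-Lipschitz, with range $(-\kappa,\kappa)$. The function $\lambda\mapsto m_t(h+\lambda\mathbf 1)$ is nondecreasing, because its derivative is $n\operatorname{Var}\bar\sigma$.

Let $\mathcal D(R)$ be the set of $h$ in which all but at most $R$ entries share a common value. Let $\mathcal H_t(b,R,c)$ denote the statement that, for all $h\in\mathcal D(R)$,
$$\Gamma(h)\ge b\ \Rightarrow\ m_t(h)\ge c,\qquad\quad\Gamma(h)\le-b\ \Rightarrow\ m_t(h)\le-c.$$

We fix the following constants, all depending only on $\theta$.

- By strict convexity of $\operatorname{artanh}$ on $[0,1)$, choose $\varepsilon\in(0,\frac14)$ with
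$$q:=\operatorname{artanh}\big(\theta(\tfrac12-\varepsilon)\big)-2\operatorname{artanh}(\theta/4)>0.$$
- Put $Q(y)=(1+y/4)^2\big(1-(\frac12-\varepsilon)y\big)$. Then $Q(y)\le e^{\varepsilon y}$ on $[-1,1]$, $Q(0)=1$ and $Q'(0)=\varepsilon$. Choose $c\in(0,\theta/4]$ with $Q\ge1$ on $[0,4c]$.
- Put $\delta=\min\{\varepsilon c/24,\ q/12\}$ and $\Lambda=\frac1{2c}\log\frac2{c^2}$.
- Choose $\delta_1\in(0,\delta]$ with $\delta_1(1+\kappa)\le(1-\delta_1)g(\delta)$.
- Choose $b_0\ge1$ with $e^{-2\varepsilon cb_0/q}\le c/8$.

If $h\in\mathcal D(R)$ has common value $\lambda$, then $(n-R)|g(\lambda)|\le|\Gamma(h)|+R\kappa$. Consequently,
$$R\le\delta_1n\ \text{ and }\ |\Gamma(h)|\le\delta_1n\quad\Longrightarrow\quad|\lambda|\le\delta.\tag{12}$$
Also $\delta_1<g(\delta)<\kappa$. Hence $\Gamma$ takes every value in $[-\delta_1n,\delta_1n]$ exactly once on each line parallel to $\mathbf 1$.

**Lemma 3.4.** *Let $b_0\le b\le\delta_1n$, $r=\lceil4b/q\rceil$ and $3r\le R\le\delta_1n$. Then $\mathcal H_t(b,R,c)$ implies $\mathcal H_t(b+\Lambda,\,R-3r,\,2c)$.*

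**Proof.** We prove the implication for positive $\Gamma$. The other follows by reversing all signs.

Let $h\in\mathcal D(R-3r)$ have $\Gamma(h)=b$. By (12), its common value $\lambda$ satisfies $|\lambda|\le\delta$. Draw indices $i_1,\dots,i_{3r}$ uniformly without replacement from $\{i:h_i=\lambda\}$. Let $d_1,\dots,d_{3r}$ consist of $r$ copies of $(\frac14,\frac14,\varepsilon-\frac12)$. Form $h'\in\mathcal D(R)$ by adding $\operatorname{artanh}d_j$ to $h_{i_j}$ for each $j$.

The $j$th addition changes $\Gamma$ by $\operatorname{artanh}(\theta d_j)$, up to an error of at most $2\delta$. Hence
$$\Gamma(h')\le b-rq+6r\delta\le b-rq/2\le-b .$$
So $m_t(h')\le-c$ for every draw. Equivalently,
$$\mathbb E_{t,h}\Big[(\bar\sigma+c)\prod_j(1+d_j\sigma_{i_j})\Big]\le0.\tag{13}$$

We average (13) over the draws, comparing sampling with and without replacement as in the finite de Finetti theorem [2]. Fix $\sigma$. Each draw excludes at most $R\le\delta n$ indices. Given the earlier draws, the mean of $\sigma_{i_j}$ is therefore within $2\delta$ of $\bar\sigma$. The function $y\mapsto\log(1+d_jy)$ is $1$-Lipschitz on $[-1,1]$. By successive conditioning, the average of the product in (13) lies between $e^{-6\delta r}Q(\bar\sigma)^r$ and $e^{6\delta r}Q(\bar\sigma)^r$.

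Only values $\bar\sigma<-c$ contribute negatively to (13), and for them $Q(\bar\sigma)\le e^{-\varepsilon c}$. It follows that
$$c\,e^{-6\delta r}\Pr\nolimits_{t,h}(0\le\bar\sigma\le4c)\le e^{(6\delta-\varepsilon c)r}.$$
Thus $\Pr_{t,h}(0\le\bar\sigma\le4c)\le c^{-1}e^{-\varepsilon cr/2}\le\frac18$.

Since $m_t(h)\ge c$, we obtain $\Pr_{t,h}(\bar\sigma>4c)\ge c-4c/8=c/2$. Therefore
$$\mathbb E_{t,h}\big[(\bar\sigma-2c)e^{\Lambda\bar\sigma}\big]\ge c^2e^{4c\Lambda}-2e^{2c\Lambda}=0,$$
which means that $m_t(h+\frac\Lambda n\mathbf 1)\ge2c$.

Finally, let $\tilde h\in\mathcal D(R-3r)$ have $\Gamma(\tilde h)\ge b+\Lambda$. Write $\tilde h=h+\lambda'\mathbf 1$ with $\Gamma(h)=b$. Since $g$ is increasing and $1$-Lipschitz, $\lambda'\ge\Lambda/n$. Monotonicity gives $m_t(\tilde h)\ge2c$. ∎

**Theorem 3.5.** *For every $\theta\in(0,1)$ there are $c_\theta>0$ and $n_\theta$ such that, for all even $n\ge n_\theta$, every method (6) satisfying (S1)–(S3) has*
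$$\rho_*\ge1-e^{-c_\theta\sqrt n}$$
*on the test problems.*

**Proof.** Let $R_0=\lfloor\delta_1n\rfloor$, and assume $b_0\le\delta_1n$. We first verify $\mathcal H_0(b_0,R_0,2c)$. By symmetry and monotonicity, it suffices to consider $h\in\mathcal D(R_0)$ with $\Gamma(h)=b_0$.

By property 1, $\Pr_{0,h}$ is a mixture of two product distributions. Their coordinate means are $\tanh(h_i\pm\kappa)$, and their weights are $\frac12(1\pm\tanh\Gamma(h))$. By (12), all but at most $\delta n$ coordinates have mean at least $\theta\tanh b_0-\delta$. Hence
$$m_0(h)\ge\theta\tanh1-3\delta\ge\theta/2\ge2c.$$

Divide $[0,\ell]$ into $k=\lceil\ell/c\rceil$ equal intervals, and put $b^*=b_0+k\Lambda$. Suppose that
$$b^*\le\delta_1n\qquad\text{and}\qquad3k\lceil4b^*/q\rceil\le R_0.\tag{14}$$
By (8), each $m_t(h)$ changes by at most $c$ across an interval. So $\mathcal H_t(b,R,2c)$ at its left end gives $\mathcal H_t(b,R,c)$ at its right end. Lemma 3.4 then restores the level $2c$. Condition (14) permits all $k$ applications of the lemma, and we arrive at $\mathcal H_\ell(b^*,0,2c)$.

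Since $\Gamma(\pm\delta\mathbf 1)=\pm ng(\delta)$ and $ng(\delta)\ge b^*$, this gives
$$m_\ell(\delta\mathbf 1)-m_\ell(-\delta\mathbf 1)\ge4c.$$
By property 2, however, $m_\ell(\lambda\mathbf 1)=\frac1n\sum_i\tanh(a_i+\lambda)$ with constants $a_i$. The difference is therefore at most $2\delta<4c$, a contradiction.

Hence (14) fails. Both left sides in (14) are $O_\theta(k^2)$, so $k\ge c'\sqrt n$ for large $n$, with $c'>0$ depending only on $\theta$. Since $\ell\ge c(k-1)$, the theorem follows from (7). ∎

**Remark 3.1.** Under condition (3) with $\mu=0.01$, the FPI method gains two digits per step in every dimension. Under $0.01$-regularity, no choice of $M,\Omega,\tau$ can guarantee even a halving of the error in polynomially many steps. Since $v>0$ at the solution, both theorems also apply to the weakly nonlinear system $Ax+\phi(x)=0$.

**Remark 3.2.** The bounds are stated in terms of the solvability margin, not a normwise condition number. Some matrices $A+\theta S$ have exponentially large inverses. This alone does not force a poor factor. For example, if $A=B$ is any unit triangular matrix, then $\Omega=I_n$, $M=2A$, $\tau=1$ gives local factor at most $\theta$.

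## 4 Sharpness of the lower bounds

We first show that the exponent in Theorem 3.3 has the right order. The construction is a quantitative, uniform form of the graded scaling of Fisher and Fuller [4].

**Theorem 4.1.** *Let $(A,B,L_1,L_2,\Omega)$ be any $\theta$-regular data. Put*
$$\epsilon=1/(4K),\qquad D=\operatorname{diag}(\epsilon,\epsilon^3,\dots,\epsilon^{2n-1}),\qquad M=D^{-1}(A+\Omega B),\qquad\tau=1 .$$
*Suppose that $u+v>0$ at the solution and that $\phi,\psi$ are differentiable at its components. Then the Jacobian of the FPI method at the solution has spectral radius at most $1-(4K)^{-2n}$.*

**Proof.** After the first step, the method reads $x^{k+1}=x^k-C^{-1}Df(x^k)$. At the solution, $f$ has a derivative $J\in\mathcal J$. The Jacobian of this iteration is similar to $I_n-DJC^{-1}$, and the auxiliary variable contributes only zero eigenvalues.

Let $c_Y$ be the principal minor of $JC^{-1}$ on the index set $Y$, with $c_\emptyset=1$. Then $c_Y=\det(C+\Delta_Y(J-C))/\det C$, where $\Delta_Y$ is the diagonal indicator of $Y$. For $i\notin Y$, regularity shows that $c_Y+y(c_{Y\cup\{i\}}-c_Y)\ne0$ whenever $|y|<1/\theta$. By induction, all $c_Y$ are positive and
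$$c_{Y\cup\{i\}}/c_Y\in[1-\theta,1+\theta]\subset[1/K,K].$$

Now evaluate
$$\det(\lambda I_n-DJC^{-1})=\sum_Y(-1)^{|Y|}c_Y\lambda^{n-|Y|}\prod_{i\in Y}\epsilon^{2i-1}$$
at $\lambda=\epsilon^{2j}$, $0\le j\le n$. Start from the term $Y=\{1,\dots,j\}$. Inserting an index $i>j$, or deleting an index $i\le j$, multiplies the modulus of a term by at most $K\epsilon^{|2(i-j)-1|}$. Relative to the starting term, all other terms together have modulus at most
$$\prod_i\big(1+K\epsilon^{|2(i-j)-1|}\big)-1\le\exp\Big(\frac{2K\epsilon}{1-\epsilon^2}\Big)-1\le e^{8/15}-1<1 .$$
The determinant therefore has sign $(-1)^j$ at $\epsilon^{2j}$. So all $n$ eigenvalues of $DJC^{-1}$ lie in $(\epsilon^{2n},1)$. ∎

For even $n$ and $K\ge(10n)^8$, Theorems 3.3 and 4.1 give
$$(4K)^{-2n}\le1-\inf\rho_*\le3K^{-n/288}$$
on the test problems. This holds whether the infimum is taken over FPI methods or over all stationary methods.

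Next we show that some limit on the number of evaluations per step is necessary.

**Theorem 4.2.** *Fix $\theta$, and let $n$ be even. There is an iteration that uses $O_\theta(n^5)$ scalar evaluations of $\phi$ per step, and otherwise only linear operations with fixed coefficients, such that*
$$\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|$$
*on every test problem whenever $x^k$ is sufficiently close to $x^*$.*

**Proof.** Put $a_i=\theta s_i$ and $J=A+\operatorname{diag}a$. For $x$ near $x^*$ and small $y$, we have $u(x)=J(x-x^*)$ and
$$a_iy=\phi_s(x_i+y)-\phi_s(x_i).\tag{15}$$
Say that a polynomial $\pi(a)$ has *cost* $r$ if $y\mapsto\pi(a)y$ can be computed by fixed linear operations and $r$ multiplications by entries of $a$. Costs add under sums and products. By Horner's rule, composition with a univariate polynomial of degree $d$ multiplies the cost by at most $d$.

By (4),
$$\log\det J=\tfrac12\sum_i\log(1-a_i^2)+\log\cosh\Big(\sum_i\operatorname{artanh}a_i\Big).$$
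Jackson's theorem [5] states that an $L$-Lipschitz function on an interval of length $b$ can be approximated uniformly within $O(Lb/d)$ by a polynomial of degree $d$. Approximate $\frac12\log(1-y^2)$ and $\operatorname{artanh}y$ within $1/(20n)$ on $[-\theta,\theta]$. Approximate $\log\cosh y$ within $1/20$ on $[-n\kappa-1,n\kappa+1]$. Degree $O_\theta(n)$ suffices in each case.

This gives a polynomial $\pi_1$ of cost $O_\theta(n^3)$ with $|\pi_1-\log\det J|\le3/20$ and $|\pi_1|=O_\theta(n)$. On this range, a Taylor polynomial of degree $O_\theta(n)$ approximates $e^{-y}$ with relative error at most $1/10$. Composing, we obtain $\pi_2$ of cost $O_\theta(n^4)$ with $|1-\pi_2\det J|\le\frac12$.

Let $\tilde J=(I_n-P)J$ be the cyclic bidiagonal matrix (5). Each of its cofactors is, up to sign, a single product of $n-1$ entries. Hence the step
$$x\longmapsto x-\tfrac12\,\pi_2(a)\operatorname{adj}(\tilde J)(I_n-P)\,u(x)$$
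can be carried out by (15) with $O_\theta(n^5)$ evaluations. Near $x^*$, all intermediate quantities are small, and the step multiplies the error by $1-\pi_2\det J$. ∎

The neighbourhood in Theorem 4.2 may be very small. The theorem separates the local rates of two classes of methods and is not intended as a practical algorithm.

## 5 Conclusions

The dimension-free estimate of Wang and Mu does not survive when their norm condition is replaced by any fixed margin of unique solvability. No splitting, relaxation parameter or amount of memory restores it within the class (6) under (S1)–(S3). On the test problems with $K\ge(10n)^8$, the best local factor in this class is $1-K^{-\Theta(n)}$, and the FPI method already has this order.

Two questions remain open. For fixed $\theta$, our bounds place $-\log(1-\inf\rho_*)$ between the orders $\sqrt n$ and $n$, and we have not closed this gap. We also do not know whether a bounded number of evaluations per component, as in two-step methods, can give a polynomial rate on the test problems.
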